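\documentclass[prl,aps,onecolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ent}{\mathcal{S}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\far}{\mathrm{far}}
\newcommand{\near}{\mathrm{near}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{How many vacancies thaw the frozen phase of the multi-index matching problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The freezing of the random $d$-index matching problem, $d\ge3$, has been
attributed to the requirement that every site be matched. We ask how much
slack it tolerates. One set has $M$ sites, all to be matched, and the others
have $k_2,\dots,k_d$ spare sites, each $k_r$ being at most a small constant
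times $M$. Costs are independent and uniform in $[0,M^{d-1}]$. We prove that at
temperatures $1/M\le T\le1$ the mean entropy is within constant factors of
$T(1+\lambda)$, where $\lambda=k_2\cdots k_d/M^{d-2}$. With equal slacks $k$
the glass therefore thaws on the scale $k\sim M^{(d-2)/(d-1)}$, beyond which it
contains a gas of two-level systems. When all $k_r=o(M)$, with high probability
the first excited state differs from the ground state in a finite fraction of
its hyperedges if $\lambda\to0$, and in a single hyperedge if
$\lambda\to\infty$.
\end{abstract}

\maketitle

Glasses can lose their entropy in two very different ways. The random energy
model condenses onto a few configurations at a positive
temperature~\cite{Derrida}. Structural glasses keep an entropy roughly linear
in $T$ at low temperature, which is usually ascribed to localized two-level
systems~\cite{AHV,Phillips}. Behavior of the first kind is associated with
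combinatorial problems whose constraints isolate the solutions from each other,
such as locked constraint satisfaction problems~\cite{ZM} and the symmetric
binary perceptron~\cite{PX,ALS}. It is natural to ask how far the constraints
can be loosened before the first behavior gives way to the second.

Matching problems are a good place to ask this, because their slack can be
increased one site at a time. With two indices the random problem is well
understood~\cite{MP,Aldous}, including for sets of unequal
sizes~\cite{LW,NPS}. For the multi-index matching problem (MIMP), Martin,
M\'ezard and Rivoire~\cite{MMR1,MMR2} predicted a frozen phase by the cavity
method, and identified the perfect matching constraint as essential to it.
Unmatched sites appear in their computation as a regularization, removed at the
end. On the rigorous side, Frankston, Kahn, Narayanan and Park~\cite{FKNP}
found the order of the ground state energy, improving on Frieze and
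Sorkin~\cite{FS}. The closest result on the landscape is that of Villani and
Yang~\cite{VY}: a perfect matching planted in a sparse random hypergraph, with
sets of equal sizes, is at extensive distance from all other perfect matchings.

In this work we give the MIMP a small number of spare sites, and we determine
its low temperature entropy and its energy gap up to constant factors. The
bounds hold for every $d\ge3$, uniformly from the balanced problem to a small
positive density of vacancies, and they do not rely on the cavity method. The
main difficulty is that the optimum chooses its own vacancies, and could put
them on sites from which no cheap move is possible. We prove that they are not
trapped in this way.

\paragraph*{The unbalanced MIMP ---}
Fix $d\ge3$ and take sets $S_1,\dots,S_d$ with $|S_1|=M$ and $|S_r|=M+k_r$,
$k_r\ge0$, for $r\ge2$. A hyperedge consists of one site from each set, and a
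matching is a family of $M$ disjoint hyperedges. It covers $S_1$ and leaves
$k_r$ \emph{vacancies} in $S_r$: one may think of $M$ jobs, with a few more
workers and machines than needed. Put $N=M^{d-1}$. The costs $\ell_a$ of the
hyperedges are independent and uniform in $[0,N]$, which gives the energy scale
of~\cite{MMR1}. We write $\ell(F)=\sum_{a\in F}\ell_a$.

At temperature $T=1/\beta$ a matching $\sigma$ has Gibbs probability
$\mu(\sigma)\propto e^{-\beta\ell(\sigma)}$, and the total entropy is
$\Ent(T)=-\sum_\sigma\mu(\sigma)\ln\mu(\sigma)$. Let $E_0<E_1$ be the two
lowest energies, and let $qM$ be the number of hyperedges shared by the
corresponding matchings. An overline denotes the disorder average. Set
\begin{equation}
\lambda=\frac{k_2k_3\cdots k_d}{M^{d-2}},\qquad
\epsilon=\frac{\max(1,k_2,\dots,k_d)}{M}.
\end{equation}
Thus $\epsilon\to0$ means that $M\to\infty$ with all $k_r=o(M)$. In the two
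theorems, $\epsilon_0,\delta,c,C$ are positive constants depending only on $d$.

\begin{theorem}\label{th:entropy}
If $\epsilon\le\epsilon_0$ and $1/M\le T\le1$, then
\begin{equation}\label{eq:main}
c\,T(1+\lambda)\le\overline{\Ent(T)}\le C\,T(1+\lambda).
\end{equation}
Moreover $\Ent(T)\ge c\lambda T$ with probability at least
$1-C\epsilon-Ce^{-c\lambda T}$.
\end{theorem}

\begin{theorem}\label{th:gap}
If $\epsilon\le\epsilon_0$, then
$c\le(1+\lambda)\,\overline{E_1-E_0}\le C$. As $\epsilon\to0$, with probability
tending to one either $q<1-\delta$ or $q=1-1/M$. The probability that $q=1-1/M$
tends to $0$ if $\lambda\to0$, tends to $1$ if $\lambda\to\infty$, and stays
away from $0$ and $1$ if $\lambda$ has a finite positive limit.
\end{theorem}

At fixed $T\le1$ the mean entropy is thus bounded exactly when $\lambda$ is.
With no spare sites this is the freezing predicted in~\cite{MMR1}, in part of
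the predicted range ($T<2.43$ for $d=3$). With $k$ spare sites in each of
$S_2,\dots,S_d$ the threshold is $k\sim M^{(d-2)/(d-1)}$, which is $\sqrt M$
for $d=3$.

The meaning of $\lambda$ is simple. Call a \emph{flip} the replacement of one
hyperedge $f$ of a matching by a hyperedge $a$ made of the same site of $S_1$
and $d-1$ vacancies. There are $Mk_2\cdots k_d=\lambda N$ flips, so there would
be $\lambda$ of them per unit energy if their costs were unbiased. However,
about $k_r$ sites of $S_r$ have no hyperedge cheaper than $\ln(M/k_r)$. If the
ground state placed its vacancies there, this count would be badly wrong.

From now on $\epsilon\le\epsilon_0$, with $\epsilon_0$ as small as needed. In
particular $M$ is large and each site lies in between $N$ and $2N$ hyperedges.
The constants $c,C$ depend only on $d$ and may change from line to line.

\paragraph*{The disorder seen from one matching ---}
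We use three published results. The first is the bound $\overline{E_0}\le CM$
for the balanced problem (Theorem~1.7 of~\cite{FKNP}, applied as in their
Corollary~1.8). It extends to our case because spare sites can only lower
$E_0$. The second is Pr\'ekopa's theorem that marginals of log-concave
functions are log-concave~\cite{Prekopa}. The third is Harris' inequality:
under a product measure, a nondecreasing and a nonincreasing function have
nonpositive covariance~\cite{Harris}.

Fix a matching $\pi$. Vacancies and flips will always be those of $\pi$. Write
\[
\Delta(\sigma)=\ell(\sigma\setminus\pi)-\ell(\pi\setminus\sigma),\qquad
Z=\sum_\sigma e^{-\beta\Delta(\sigma)}=\frac1{\mu(\pi)} .
\]
For $T>0$ let $\PP_T$ be the law of the costs given that a Gibbs sample equals
$\pi$. Its density on the cube is proportional to $w=1/Z$. Let $\PP_0$ be the
law given that $\pi$ is the ground state, for which $w$ is the indicator of the
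polytope $\{\Delta(\sigma)\ge0\ \forall\sigma\}$. Relabelings of the sites act
transitively on matchings. Hence a quantity invariant under relabeling has the
same law under $\PP_T$ as in the original ensemble, and
\begin{equation}\label{eq:SlnZ}
\overline{\Ent(T)}=\EE_T\ln Z .
\end{equation}

In both cases $w$ is log-concave, nonincreasing in the costs on $\pi$, and
nondecreasing in the other costs. Let $F'$ be a family of hyperedges outside
$\pi$. By Harris' inequality, conditionally on the remaining costs, the mean of
a nonincreasing function of the costs on $F'$ is at most its mean for
independent uniform costs. We call this \emph{domination}. The costs on $\pi$
are controlled by an argument of Bobkov and Nazarov~\cite{BN}.

\begin{lemma}\label{lem:tail}
There is $\alpha=\alpha(d)\in(0,1/2]$ such that
$\EE_T\,e^{\alpha\ell(F)}\le2^{|F|}$ for all $F\subset\pi$ and $0\le T\le1$.
\end{lemma}

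\begin{pf}
Let $Y(\beta)=\sum_\sigma e^{-\beta\ell(\sigma)}$. By convexity of $\ln Y$, the
thermal average of the energy at $T\le1$ is at most
$2\ln Y(1/2)-2\ln Y(1)\le2\ln Y(1/2)+2E_0$. Since
$\overline{Y(1/2)}\le(2N)^M(2/N)^M$, symmetry gives $\EE_T\ell_f\le C$ for each
$f\in\pi$. The density of $\ell_f$ is nonincreasing, so its value $\rho$ at
$0^+$ is at least $1/(2C)$.

The function $V(t)=\PP_T(\ell_f\ge t_f\ \forall f\in F)$ is log-concave on
$[0,\infty)^F$. At fixed $M$ the joint density is bounded, so
$V(st)=1-s\rho\sum_ft_f+o(s)$ as $s\downarrow0$. Therefore
$V(t)\le\exp(-\rho\sum_ft_f)$. Writing
$e^{\alpha\ell_f}=1+\int_0^\infty\alpha e^{\alpha t}\,1\{\ell_f\ge t\}\,dt$ and
expanding the product gives
$\EE_Te^{\alpha\ell(F)}\le[\rho/(\rho-\alpha)]^{|F|}$ for $\alpha<\rho$. Take
$\alpha=\min(1/2,1/(4C))$.
\end{pf}

\paragraph*{Near and far excitations ---}
An \emph{exchange} $X$ replaces a nonempty family $F\subset\pi$ by a family
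$F'$ outside $\pi$ so as to produce a matching. Its size is $|X|=|F|=|F'|$, its
energy is $\Delta(X)=\ell(F')-\ell(F)$, and we give it the weight
$\omega(X)=(2/\alpha N)^{|X|}$. Domination and Lemma~\ref{lem:tail} show that,
for $0\le T\le1$ and $a\in F'$,
\begin{equation}\label{eq:laplace}
\EE_T\,e^{-\alpha\Delta(X)}\le\omega(X),\qquad
\EE_T\,e^{-\alpha(\Delta(X)-\ell_a)}\le N\omega(X).
\end{equation}
Given the other costs, $\ell_a$ has a nondecreasing density on $[0,N]$, which
is thus at most $2/N$ on $[0,N/2]$. Integrating over $\ell_a\le N/2$ and
$\ell_a>N/2$ separately, we get for $\alpha\le b\le M^2$
\begin{equation}\label{eq:density}
\EE_T\big[e^{-b\Delta(X)};\Delta(X)\ge0\big]
\le\Big(\frac2{bN}+e^{-\alpha N/2}\Big)\EE_T\,e^{-\alpha(\Delta(X)-\ell_a)}
\le\frac{3\,\omega(X)}b .
\end{equation}

Link two hyperedges when they share a site. The connected components of the
symmetric difference of $\sigma$ and $\pi$ are exchanges, and their energies
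add up to $\Delta(\sigma)$. Call an exchange \emph{small} if it is connected
and has size at most $\delta M$. A small exchange is of type~I if it uses a
vacancy from each of $S_2,\dots,S_d$, and of type~II otherwise. The flips are
the exchanges of type~I and size one, and their total weight is
$2\lambda/\alpha$.

\begin{lemma}\label{lem:count}
If $\delta=\delta(d)$ is small enough, then
\[
\sum_{X\ \mathrm{of\ type\ I},\ |X|\ge2}|X|\,\omega(X)\le C\epsilon\lambda,
\qquad
\sum_{X\ \mathrm{of\ type\ II}}|X|\,\omega(X)\le C\epsilon .
\]
\end{lemma}

\begin{pf}
For size $j$ there are at most $(eM/j)^j$ choices of $F$. To specify $F'$, each
of the $j$ sites of $S_1$ covered by $F$ needs a partner in each other set.
Each of these $(d-1)j$ slots is either internal, filled by a site of $F$, or
external, filled by a vacancy. Fix one of the $2^{(d-1)j}$ patterns. After
division by $N^j$, an internal slot contributes at most $j/M$ and an external
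one at most $k_r/M$. Both are at most $\zeta=\max(\epsilon,j/M)$.

Connectedness requires at least $j-1$ internal slots. Type~I also requires an
external slot in each of $S_2,\dots,S_d$, so its total weight at size $j$ is at
most
\[
C^j\Big(\frac Mj\Big)^j\Big(\frac jM\Big)^{j-1}
\Big(\prod_{r=2}^d\frac{k_r}M\Big)\zeta^{(d-2)(j-1)}
\le C^j\lambda\,\zeta^{j-1}.
\]
Type~II has at least $j$ internal slots, so its weight is at most $C^j\zeta^j$.
Now bound one factor $\zeta$ by $j\epsilon$ and the others by $\delta$, and sum
over $j$ with $C\delta\le1/2$.
\end{pf}

We fix this $\delta$. All the vacancies of a given set play the same role, as
do all the flips, and $\lambda/k_r\le\epsilon$ if $k_r\ge1$. So for a vacancy
$u$ and a flip $f\to a$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:rooted}
\sum_{X\ \mathrm{small,\ using}\ u}\omega(X)\le C\epsilon,\qquad
\sum_{X\ \mathrm{small,\ using}\ a,\ |X|\ge2}\omega(X)\le\frac{C\epsilon}N .
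\end{equation}

Call $\sigma$ \emph{near} if $|\sigma\setminus\pi|\le\delta M$ and \emph{far}
otherwise. The next lemma says that the new hyperedges of any far matching cost
more than $\kappa M$, where
\[
\kappa=1+\delta/8 .
\]
It is a first moment count, like the one in~\cite{VY}. Both bounds in
(\ref{eq:main}) will use the strict inequality $\kappa>1$.

\begin{lemma}\label{lem:moat}
Put $C_0=2/\alpha$ and $c_0=\delta^2/20$. Let $\Good$ be the event that
$\ell(\pi)\le C_0M$ and
\begin{equation}\label{eq:moat}
\sum_{\sigma\ \far}\ \sum_{a\in\sigma\setminus\pi}
e^{\kappa M-\ell(\sigma\setminus\pi)+\ell_a}\le e^{-c_0M}.
\end{equation}
Then $\PP_T(\Good)\ge1-e^{-cM}$ for $0\le T\le1$.
\end{lemma}

\begin{pf}
Lemma~\ref{lem:tail} handles $\ell(\pi)$. Let $Y_j$ be the part of the sum with
$|\sigma\setminus\pi|=j>\delta M$, and put $b=j/M\le1$. By subadditivity of
$y\mapsto y^b$ and domination,
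\[
\EE_TY_j^b\le\binom Mj\,(j!)^{d-1}\prod_{r=2}^d\binom{j+k_r}{k_r}\;
j\,e^{\kappa j}\,(bN)^{1-j}.
\]
We use $\binom Mj j!\le M^je^{-j(j-1)/2M}$ for one factorial,
$j!\le j^{j+1}e^{1-j}$ for a second, and $j!\le M^j$ for the remaining $d-3$.
As $bN=jM^{d-2}$, this gives
\[
\EE_TY_j^b\le e\,j^2N\,(2e/\epsilon)^{d\epsilon M}
\exp\Big[(\kappa-1)j-\frac{j(j-1)}{2M}\Big].
\]
The bracket is at most $-\delta^2M/4$, so the right side is at most
$e^{-\delta^2M/5}$ when $\epsilon_0$ is small. Outside an event of probability
$Me^{-\delta^2M/10}$ we then have $Y_j^b\le e^{-\delta^2M/10}$ for all $j$.
This implies the same bound for $Y_j$, and hence (\ref{eq:moat}).
\end{pf}

Call a far matching \emph{heavy} if $\ell(\pi\setminus\sigma)\ge\kappa M$ and
\emph{light} otherwise. On $\Good$,
\begin{equation}\label{eq:light}
\sum_{\sigma\ \mathrm{light}}e^{-\Delta(\sigma)}\le e^{-c_0M},\qquad
\Delta(\sigma)-\ell_a\ge c_0M\quad
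(\sigma\ \mathrm{light},\ a\in\sigma\setminus\pi).
\end{equation}
Let $R_t$ be the map that multiplies the costs on $\pi$ by $1-t/(\kappa M)$. It
lowers no $\Delta(\sigma)$, and it raises that of every heavy matching by at
least $t$. Its Jacobian is at least $1-t$, and tends to $e^{-t/\kappa}$ when
$M\to\infty$ at fixed $t$.

\paragraph*{Upper bound on the entropy ---}
Let $1/M\le T\le1$. Let $Z_\near\ge1$ be the contribution of near matchings to
$Z$, and put $\psi=\ln(Z/Z_\near)\ge0$. By (\ref{eq:SlnZ}) we have to bound
$\EE_T\ln Z_\near$ and $\EE_T\psi$.

Splitting into components gives
$Z_\near\le\prod_X(1+e^{-\beta\Delta(X)})$, where $X$ runs over small
exchanges. For any function $\phi\ge0$, the sum $\sum_X\EE_T\,\phi(\Delta(X))$
is the disorder average of $\sum\mu(\sigma)\,\phi(\ell(\sigma')-\ell(\sigma))$,
taken over ordered pairs of matchings that differ by one small exchange.
Interchanging $\sigma$ and $\sigma'$ shows that it also equals
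$\sum_X\EE_T[e^{-\beta\Delta(X)}\phi(-\Delta(X))]$. We apply this to the terms
of negative energy, and then use (\ref{eq:density}) and Lemma~\ref{lem:count}:
\begin{equation}\label{eq:near}
\begin{split}
\EE_T\ln Z_\near&\le\sum_X\EE_T\Big[\ln\big(1+e^{-\beta\Delta(X)}\big)
+e^{-\beta\Delta(X)}\ln\big(1+e^{\beta\Delta(X)}\big);\Delta(X)\ge0\Big]\\
&\le C\sum_X\EE_T\big[e^{-\beta\Delta(X)/2};\Delta(X)\ge0\big]
\le CT(\lambda+\epsilon).
\end{split}
\end{equation}

For $\psi$ we integrate by parts along the contraction. Let
$D=\sum_{f\in\pi}\ell_f\,\partial/\partial\ell_f$. For a smooth $G\ge0$ on the
cube,
\[
\int(MG+DG)=\sum_{f\in\pi}\int\frac{\partial(\ell_fG)}{\partial\ell_f}\ge0 .
\]
Take $G=(2+\psi)/Z$. Since $D\ln Z_\near\ge0$, we have $D\psi\le D\ln Z$, and
so
\begin{equation}\label{eq:ibp}
\EE_T[(1+\psi)\,D\ln Z]\le M(2+\EE_T\psi).
\end{equation}
The far matchings have Gibbs mass $1-e^{-\psi}$. If $\xi$ is the mass of the
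light ones, then
\[
D\ln Z=\beta\sum_\sigma\mu(\sigma)\,\ell(\pi\setminus\sigma)
\ge\beta\kappa M(1-e^{-\psi}-\xi).
\]
By (\ref{eq:light}) and $\beta\ge1$, we have $\EE_T\xi^2\le e^{-cM}$. Also
$\EE_TZ$ is the number of matchings, so
$\EE_T\psi^2\le\EE_T(\ln Z)^2\le CM^3$. The Cauchy--Schwarz inequality gives
$\EE_T[(1+\psi)\xi]\le1/M\le T$. As $(1+\psi)(1-e^{-\psi})\ge\psi$,
Eq.~(\ref{eq:ibp}) yields $\kappa(\EE_T\psi-T)\le T(2+\EE_T\psi)$, whence
\[
\EE_T\psi\le\frac{2+\kappa}{\kappa-1}\,T .
\]
With (\ref{eq:near}), this proves the upper bound in (\ref{eq:main}).

\paragraph*{The vacancies are not trapped ---}
We now work under $\PP_0$. For a set $B$ with equally many sites in each $S_r$,
define
\[
\theta(B)=\ell(\pi)-\min_\tau\ell(\tau),
\]
where $\tau$ runs over the families of disjoint hyperedges that avoid $B$ and
cover $S_1\setminus B$. This is the energy gained by making holes at the sites
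of $B$. It is nonincreasing in the costs outside $\pi$, and it does not depend
on such a cost if the hyperedge meets $B$. We have
\begin{equation}\label{eq:add}
\theta(\emptyset)=0,\qquad
\theta(B)\ge\theta(B\cup a)-\ell_a\quad\text{if }a\cap B=\emptyset .
\end{equation}
For a hyperedge, $\theta(a)=\max_{\sigma\ni a}[\ell_a-\Delta(\sigma)]$. We
write $\theta_\far(a)$ for the maximum over far $\sigma$ only.

A matching uses at most one hyperedge through a given site $v$. This gives the
\emph{resampling rule}: conditionally on all other costs, the costs of the
hyperedges $a\ni v$ outside $\pi$ are independent, and $\ell_a$ is uniform in
$[\max(\theta(a),0),N]$. For a flip $f\to a$ one always has
$\theta(a)\ge\ell_f$, and the energy of the flip can approach zero only if
equality holds.

\begin{proposition}\label{prop:key}
If all $k_r\ge1$ and $\epsilon\le\epsilon_0$, then
$\PP_0(\theta(a)=\ell_f)\ge c$ for every flip $f\to a$.
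\end{proposition}

It suffices to prove that this probability has a positive lower limit along
every sequence of systems with $\epsilon\to0$ and all $k_r\ge1$. Until the end
of the proof, limits refer to such a sequence. We first show that a vacancy has
cheap hyperedges.

\begin{lemma}\label{lem:cheap}
For a vacancy $u$ let $\ell_u^{\min}=\min_{a\ni u}\ell_a$. For fixed $t>0$,
\[
\limsup\PP_0(\ell_u^{\min}>t)\le e^{-(1-1/\kappa)t}.
\]
\end{lemma}

\begin{pf}
Let $A$ be the part of the polytope where $\ell_u^{\min}>t$, the event $\Good$
holds, and every small exchange using $u$ has energy above $t$. The last two
conditions fail with probability $o(1)$, by Lemma~\ref{lem:moat},
(\ref{eq:laplace}) and (\ref{eq:rooted}). Apply $R_t$ to $A$, and replace each
cost $\ell_a$, $a\ni u$, by $N(\ell_a-t)/(N-t)$.

The second operation only affects matchings that cover $u$, and lowers their
energy by at most $t$. Those that were near or light had $\Delta>t$, and those
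that were heavy have gained at least $t$ from $R_t$. So the image of $A$ lies
in the polytope. The map is injective, with Jacobian at least
$e^{t-t/\kappa}-o(1)$. Comparing volumes proves the lemma.
\end{pf}

Let $\chi_v(s)$ be the fraction of the hyperedges $a\ni v$ that have
$\theta(a)>s$. It is small for most sites:
\begin{equation}\label{eq:typical}
\frac1{|S_r|}\sum_{v\in S_r}\EE_0\,\chi_v(s)\le\frac1s\qquad(0<s\le N).
\end{equation}
Indeed, the left side is the probability that $\theta(a)>s$ for a fixed $a$ in
the original ensemble, where $\ell(\pi)$ is read as $E_0$. Replacing $E_0$ by
the lowest energy of a matching without $a$ gives a variable
$\theta^*\ge\theta(a)$ independent of $\ell_a$. If $\ell_a<\theta^*$, then $a$
is in the ground state, an event of probability at most $1/N$. Thus
$(s/N)\,\mathrm{Prob}(\theta^*>s)\le1/N$.

Vacancies are too rare for (\ref{eq:typical}) to control them, and
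Lemma~\ref{lem:cheap} only keeps $\chi_u$ away from one. To close this gap we
show that a large gain for a few positions of the holes forces a large gain for
almost all positions. Moving holes by using the randomness at one site is an
idea of Johansson, Kahn and Vu~\cite{JKV}; here it has to be carried out under
the conditioning on the ground state.

Let $B$ have at most $n$ sites in each $S_r$. A \emph{completion} of $B$ adds
independent uniform sites until each $S_r$ is represented $n$ times. Let
$p_n(B,L)$ be the probability, at fixed costs, that all these $dn$ sites are
distinct and form a set with $\theta>L$. The next two lemmas let us create
holes and fill them.

\begin{lemma}\label{lem:open}
For a hyperedge $a\notin\pi$, a fixed $n\ge2$, and any $L\ge0$ and $\eta>0$,
\[
\PP_0\big(\theta_\far(a)>L,\ p_n(a,L)\le\eta\big)\le C^n\eta+e^{-cM}.
\]
\end{lemma}

\begin{pf}
Let $U$ be the set of $(n-1)$-tuples $g$ of hyperedges outside $\pi$, disjoint
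from each other and from $a$, such that $\theta(a\cup g)>L$. Then
$|U|\le p_n(a,L)\,(2MN)^{n-1}$. Put $K=3C_0/\delta$, and call $g$ cheap if each
of its hyperedges costs at most $K$.

Suppose that $\Good$ holds and that a far matching $\sigma\ni a$ has
$\ell_a-\Delta(\sigma)>L$. Its hyperedges other than $a$ cost at most $C_0M$ in
total, so at least $\delta M/2$ of them lie outside $\pi$ and cost at most $K$.
Any $n-1$ distinct ones form a member of $U$. Hence $U$ has at least
$(\delta M/3)^{n-1}$ cheap members.

For a fixed $g$, the event $g\in U$ does not depend on the costs of $g$, while
$w\cdot1\{p_n(a,L)\le\eta\}$ is nondecreasing in them. Harris' inequality in
these variables gives
\[
\PP_0\big(g\in U,\ g\text{ cheap},\ p_n(a,L)\le\eta\big)
\le(K/N)^{n-1}\,\PP_0\big(g\in U,\ p_n(a,L)\le\eta\big).
\]
The sum over $g$ is at most $(2KM)^{n-1}\eta$. Markov's inequality concludes.
\end{pf}

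\begin{lemma}\label{lem:fill}
Let $B$ have at most $n-1$ sites in each $S_r$, let $v\notin B$, and let
$1\le s\le\sqrt M$. With probability at least $1-e^{-\sqrt s}$,
\begin{equation}\label{eq:fill}
p_{n-1}(B,L-2s)\ge p_n(B\cup\{v\},L)-\chi_v(s)-2s^{-1/2}.
\end{equation}
The same holds conditionally on the costs of up to $d$ prescribed hyperedges.
\end{lemma}

\begin{pf}
Call a hyperedge through $v$ free if it is neither in $\pi$ nor prescribed.
Condition on all costs but the free ones. This fixes the right side $y$ of
(\ref{eq:fill}), and we may assume $y>0$. Now $p_n(B\cup\{v\},L)$ is the
average over $a\ni v$ of the numbers
$p_n(B\cup a,L)\,1\{a\cap B=\emptyset\}$, which are also fixed and lie in
$[0,1]$. So a fraction at least $\chi_v(s)+2s^{-1/2}$ of these numbers are at
least $y$.

At least $Ns^{-1/2}$ of the corresponding hyperedges are free and have
$\theta(a)\le s$. By the resampling rule, each of them independently costs at
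most $2s$ with probability at least $s/N$. If one of them does, (\ref{eq:add})
gives $p_{n-1}(B,L-2s)\ge p_n(B\cup a,L)\ge y$.
\end{pf}

\begin{lemma}\label{lem:vacancy}
If $u$ is a vacancy and $L\to\infty$, however slowly, then
$\EE_0\,\chi_u(L)\to0$.
\end{lemma}

\begin{pf}
By monotonicity we may assume $L\le\sqrt M$. Put
\[
m=(d-1)^2,\qquad n=m-d+2,\qquad s=\frac L{4m},\qquad K=\ln s,\qquad
p=p_n(\{u\},L).
\]
Let $a=\{u,z_1,\dots,z_{d-1}\}$ be a uniform hyperedge through $u$, independent
of the costs. We first prove that $p\to0$ in probability, by moving the holes
of a completion of $\{u\}$ onto $a$.

Let $H$ be the set of tuples $h=(h_1,\dots,h_{d-1})$ of disjoint hyperedges
avoiding $u$, with $z_i\in h_i$ and $\ell_{h_i}\le K$. By domination
$\EE_0|H|\le(1+2K)^{d-1}$, so $|H|\le K^d$ with probability $1-o(1)$. Call a
site $v$ blocked if $\chi_v(s)>s^{-1/2}$. By (\ref{eq:typical}) and
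Lemma~\ref{lem:moat}, with probability $1-o(1)$ at most $Ms^{-1/4}$ sites are
blocked and $\Good$ holds.

Fix costs with these last two properties. For each completion $B$ counted by
$p$, choose a minimizing family $\tau_B$. It has $M-n$ hyperedges, of total
cost at most $C_0M$. All but $o(M)$ of them cost at most $K$ and contain no
blocked site. So, with probability $1-o(1)$ over $a$, uniformly in $B$, the
sites $z_i$ lie in distinct hyperedges $h_i$ of this kind. Deleting these from
$\tau_B$ shows that $\theta(B\cup h)>L$. By Markov's inequality, with
probability $1-o(1)$ over $a$ this happens for at least half of the completions
counted by $p$. Since $n+d-1=m+1$, we then have
\begin{equation}\label{eq:dig}
\sum_{h\in H\ \text{with no blocked site}}p_{m+1}(\{u\}\cup h,L)\ge\frac p2 .
\end{equation}

For a given tuple $h$, the set $\{u\}\cup h$ consists of $a$ and $m$ further
sites. Remove these one at a time, in a fixed order, by Lemma~\ref{lem:fill}
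with the costs of $h$ prescribed. When $i$ of them remain, the index of $p$ is
$i+1$, so the hypothesis of that lemma holds at each step. The expected number
of $h\in H$ for which one of the $m$ inequalities fails is at most
$me^{-\sqrt s}\,\EE_0|H|=o(1)$. Applying them to the largest term in
(\ref{eq:dig}) gives, with probability $1-o(1)$,
\[
1\{\theta(a)>L/2\}=p_1(a,L/2)\ge\frac p{2K^d}-\frac{3m}{\sqrt s}.
\]
For fixed $\eta>0$ the right side is eventually positive when $p\ge\eta$.
Averaging over $a$, we obtain
\[
\EE_0\big[1-\chi_u(L/2);\ p\ge\eta\big]\to0 .
\]
Neither $p$ nor $\chi_u$ depends on the costs at $u$. For fixed $t$, the
resampling rule therefore gives, once $L\ge2t$,
\[
\PP_0(\ell_u^{\min}\le t,\ p\ge\eta)
\le2t\,\EE_0\big[1-\chi_u(L/2);\ p\ge\eta\big]\to0 .
\]
Taking $t$ large in Lemma~\ref{lem:cheap} shows that $\PP_0(p\ge\eta)\to0$.

As $p$ is the average of $p_n(a,L)$ over $a\ni u$, we get $p_n(a,L)\to0$ in
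probability for our random $a$. By Lemma~\ref{lem:open}, the event
$\theta_\far(a)>L$ has probability $o(1)$. If instead a near $\sigma\ni a$ has
$\ell_a-\Delta(\sigma)>L$, then its component $X$ containing $a$ has
$\Delta(X)<\ell_a$, because the other components have nonnegative energy. By
(\ref{eq:laplace}) and (\ref{eq:rooted}), the probability of this, averaged
over the at least $N$ choices of $a$, is at most $C\epsilon$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:key}]
Let $L\to\infty$ with $L\le\sqrt M$, and put $s=L/(2d)$. For each site $v\in a$
we have $\chi_v(s)\to0$ in probability. For the vacancies this is
Lemma~\ref{lem:vacancy}. For the remaining site it follows from
(\ref{eq:typical}), since all sites of $S_1$ are equivalent under $\PP_0$.
Removing the $d$ sites of $a$ by Lemma~\ref{lem:fill} shows that $p_d(a,L)$
exceeds $p_0(\emptyset,0)=0$ by a quantity that tends to zero in probability.
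Lemma~\ref{lem:open} gives $\PP_0(\theta_\far(a)>L)\to0$. Since $L$ can diverge
as slowly as we like, there is a fixed $t$ with
$\limsup\PP_0(\theta_\far(a)>t)\le1/2$.

Let $A$ be the part of the polytope where $\theta_\far(a)\le t$, the event
$\Good$ holds, and $\Delta(X)\ge\ell_a$ for every small exchange using $a$
other than the flip. By (\ref{eq:laplace}) and (\ref{eq:rooted}),
$\PP_0(A)\ge1/2-o(1)$. After applying $R_t$, every far $\sigma\ni a$ has
$\ell_a-\Delta(\sigma)\le0$, whether it was heavy or light. Every near
$\sigma\ni a$ has $\ell_a-\Delta(\sigma)\le\ell_f$, by decomposition into
components. Thus $\theta(a)=\ell_f$ on $R_t(A)$, a subset of the polytope of
probability at least $e^{-t/\kappa}/2-o(1)$.
\end{pf}

\paragraph*{Two-level systems ---}
Log-concavity turns Proposition~\ref{prop:key} into a Poisson-like bound. For
every set $\mathcal A$ of flips and every $x\ge0$,
\begin{equation}\label{eq:void}
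V_{\mathcal A}(x):=\PP_0\big(\Delta(X)>x\ \ \forall X\in\mathcal A\big)
\le e^{-c|\mathcal A|x/N}.
\end{equation}
To see this, let $x\downarrow0$ at fixed $M$. By the proposition and the
resampling rule, each flip has energy at most $x$ with probability at least
$cx/N+o(x)$. For two distinct flips the joint probability is $O(x^2)$. So
$V_{\mathcal A}(x)\le1-c|\mathcal A|x/N+o(x)$. By Pr\'ekopa's theorem
$V_{\mathcal A}$ is log-concave, and $V_{\mathcal A}(0)=1$, which gives
(\ref{eq:void}) for all $x$.

Let $1/M\le T\le1$. The entropy is at least minus the logarithm of the largest
Gibbs weight, so under $\PP_0$ we have $\Ent(T)\ge\ln Z$. Call a flip active if
its energy is at most $T$. Put $\nu=\lfloor c_1\lambda T\rfloor$ with $c_1$ a
small constant, and suppose first that $\nu\ge1$. Divide $\pi$ into $2\nu$
groups of at least $M/(4\nu)$ hyperedges. If there are fewer than $\nu$ active
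flips, then some $\nu$ groups have none, although they carry at least
$\lambda N/4$ flips. By (\ref{eq:void}) this has probability at most
$4^\nu e^{-c\lambda T/4}\le e^{-c\lambda T/8}$.

Two flips conflict if they remove the same hyperedge or use a common vacancy.
The number of conflicting pairs is at most
\[
(\lambda N)^2\Big(\frac1M+\sum_{r=2}^d\frac1{k_r}\Big)\le d\,\epsilon\lambda N^2 .
\]
When $\ell(\pi)\le C_0M$, the resampling rule shows that a flip $f\to a$ is
active with probability at most $2T/N$, given all costs but $\ell_a$. A second
flip is active with probability at most $C/N$, by (\ref{eq:laplace}). On
$\Good$, the expected number of conflicting active pairs is therefore at most
$C\epsilon\lambda T$. So the probability that there are more than $\nu/2$ such
pairs is at most $C\epsilon$.

Outside these two exceptional events, deleting one flip from each conflicting
pair leaves at least $\nu/2$ active flips that can be performed independently.
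Then $Z\ge(1+e^{-1})^{\nu/2}$. This proves the last statement of
Theorem~\ref{th:entropy}, which is empty for $\nu=0$ if $C$ is large. It also
gives $\overline{\Ent(T)}\ge c\lambda T$ when $\lambda T$ exceeds a large
constant.

For the remaining cases we use the gap $\Gamma=E_1-E_0$. For $0\le x\le M$,
multiply the costs on $\pi$ by $1+x/(C_0M)$. On $\Good$ this dilation stays
inside the cube and lowers each $\Delta(\sigma)$ by at most $x$, so it maps
$\Good\cap\{\Gamma>x\}$ into the polytope. Comparing volumes, and applying
(\ref{eq:void}) to the set of all flips, we get
\begin{equation}\label{eq:gapup}
\PP_0(\Gamma>x)\le e^{-cx}+e^{-cM}\quad(0\le x\le M),\qquad
\PP_0(\Gamma>x)\le e^{-c\lambda x}\quad(x\ge0).
\end{equation}
Now $\Ent(T)\ge\ln(1+e^{-1})$ whenever $\Gamma\le T$. The first bound gives
$\overline{\Ent(T)}\ge cT$, and the second gives
$\overline{\Ent(T)}\ge c\lambda T$ when $\lambda T$ is bounded. This completes
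the proof of Theorem~\ref{th:entropy}.

\paragraph*{Gap and overlap ---}
Let $\Gamma_1$, $\Gamma_2$ and $\Gamma_3$ be the smallest values of $\Delta$
over flips, over the other small exchanges, and over far matchings. Under
$\PP_0$ all exchanges have nonnegative energy, so
$\Gamma=\min(\Gamma_1,\Gamma_2,\Gamma_3)$. For $x\ge M^{-2}$,
\begin{equation}\label{eq:gaplow}
\PP_0(\Gamma_1\le x)\le C\lambda xe^x,\qquad
\PP_0(\Gamma_2\le x)\le C\epsilon(1+\lambda)xe^x,\qquad
\PP_0(\Gamma_3\le x)\le x+e^{-cM}.
\end{equation}
The first two bounds follow from Lemma~\ref{lem:count}, using
(\ref{eq:density}) with $b=1/x$ if $x\le1$ and (\ref{eq:laplace}) otherwise.
The third holds because, for $x\le1$, $R_x$ maps $\Good$ into
$\{\Gamma_3\ge x\}$.

Taking $x=c/(1+\lambda)$ in (\ref{eq:gaplow}) gives
$\overline\Gamma\ge c/(1+\lambda)$. Integrating (\ref{eq:gapup}), with
$\Gamma\le MN$, gives $\overline\Gamma\le C/(1+\lambda)$.

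Now let $\epsilon\to0$. Choosing $x=K/(1+\lambda)$ with $K$ a large constant
shows that $\PP_0(\Gamma=\Gamma_2)\to0$, which is the dichotomy for $q$. The
same choice shows that $\PP_0(\Gamma=\Gamma_1)\to0$ if $\lambda\to0$, and that
$\PP_0(\Gamma=\Gamma_3)\to0$ if $\lambda\to\infty$.

Suppose finally that $\lambda$ has a finite positive limit. By
Lemma~\ref{lem:tail}, the event
$\Good'=\Good\cap\{\max_{f\in\pi}\ell_f\le\sqrt M\}$ has probability $1-o(1)$.
By (\ref{eq:void}), the probability of $\Good'\cap\{\Gamma_1\le1\}$ stays away
from zero, and $R_2$ maps this event into $\{\Gamma_1<2\le\Gamma_3\}$. So
$\PP_0(\Gamma=\Gamma_1)$ stays away from zero.

For the other alternative put $V(x)=\PP_0(\Gamma_1>x)$, and use
(\ref{eq:gaplow}) to fix $x>0$ with $V(2x)\ge1/2$ along the sequence. The
dilation by $1+x/(C_0M)$ maps $\Good'\cap\{\Gamma>x\}$ into the part of the
polytope where $\Gamma_1>x'=x(1-M^{-1/2})$. Since $V$ is log-concave and lies
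in $[1/2,1]$ on $[0,2x]$, we have $V(x')=V(x)+o(1)$. Comparing volumes gives
$\PP_0(\Gamma>x)\le e^{-x/C_0}V(x)+o(1)$, and hence
\[
\PP_0(\Gamma\le x<\Gamma_1)=V(x)-\PP_0(\Gamma>x)
\ge\tfrac12\big(1-e^{-x/C_0}\big)-o(1).
\]
So $\PP_0(\Gamma=\Gamma_3)$ stays away from zero too, and
Theorem~\ref{th:gap} is proved.

\paragraph*{Discussion ---}
In the range of temperatures and slacks that we have studied, the freezing of
the MIMP is governed by the product of the numbers of spare sites. It does not
require perfect matchings: if just one of $S_2,\dots,S_d$ has no spare site,
the entropy stays bounded even with a small positive density of vacancies in
all the others. When all of these sets have slack, a vanishing density of
vacancies is enough to thaw the glass. At a small fixed density
$k_r=\epsilon M$, the mean entropy per hyperedge is of order $\epsilon^{d-1}T$.
The linear law that is postulated for two-level systems in structural glasses
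is here derived, up to constants, from the microscopic model.

Lemma~\ref{lem:cheap} explains why the vacancies stay mobile. Sites with no
hyperedge below $t$ are rarer by a factor $e^{-t}$, while putting a vacancy on
one of them raises the chance of being the ground state by a factor of at most
about $e^{t/\kappa}$. Heuristically, the true factor should grow no faster than
$e^{\beta_st}$, where $\beta_s$ is the inverse freezing temperature. The
condition for mobility is then $\beta_s<1$, which agrees with the values
$0.412$ for $d=3$ and $0.135$ for $d=4$ found in~\cite{MMR1}.

We have not determined the sharp constants in (\ref{eq:main}), nor treated
temperatures between $1$ and $1/\beta_s$. Our proofs also assume that $S_1$ is
completely covered. It would be interesting to extend them to the ensemble with
a chemical potential used in~\cite{MMR1,MMR2}, in which every set has
vacancies.

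\begin{thebibliography}{99}
\bibitem{Derrida} B. Derrida, Phys. Rev. Lett. \textbf{45}, 79 (1980).
\bibitem{AHV} P. W. Anderson, B. I. Halperin, and C. M. Varma, Phil. Mag.
\textbf{25}, 1 (1972).
\bibitem{Phillips} W. A. Phillips, J. Low Temp. Phys. \textbf{7}, 351 (1972).
\bibitem{ZM} L. Zdeborov\'a and M. M\'ezard, Phys. Rev. Lett. \textbf{101},
078702 (2008).
\bibitem{PX} W. Perkins and C. Xu, \emph{Frozen 1-RSB structure of the
symmetric Ising perceptron}, in Proc. 53rd STOC (2021).
\bibitem{ALS} E. Abbe, S. Li, and A. Sly, \emph{Proof of the contiguity
conjecture and lognormal limit for the symmetric perceptron}, in Proc. 62nd
FOCS (2021).
\bibitem{MP} M. M\'ezard and G. Parisi, J. Physique Lett. \textbf{46}, L771
(1985).
\bibitem{Aldous} D. J. Aldous, Random Struct. Algorithms \textbf{18}, 381
(2001).
\bibitem{LW} S. Linusson and J. W\"astlund, Probab. Theory Relat. Fields
\textbf{128}, 419 (2004).
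\bibitem{NPS} C. Nair, B. Prabhakar, and M. Sharma, Random Struct. Algorithms
\textbf{27}, 413 (2005).
\bibitem{MMR1} O. C. Martin, M. M\'ezard, and O. Rivoire, \emph{A frozen glass
phase in the multi-index matching problem}, Phys. Rev. Lett. \textbf{93},
217205 (2004), arXiv:cond-mat/0407623.
\bibitem{MMR2} O. C. Martin, M. M\'ezard, and O. Rivoire, \emph{Random
multi-index matching problems}, J. Stat. Mech. P09006 (2005),
arXiv:cond-mat/0507180.
\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan, and J. Park, Ann. of Math.
\textbf{194}, 475 (2021), arXiv:1910.13433.
\bibitem{FS} A. Frieze and G. B. Sorkin, Random Struct. Algorithms
\textbf{46}, 160 (2015).
\bibitem{VY} L. Villani and D. Yang, \emph{Planted matchings in random
hypergraphs}, arXiv:2612.05323 (2026).
\bibitem{Prekopa} A. Pr\'ekopa, Acta Sci. Math. (Szeged) \textbf{34}, 335
(1973).
\bibitem{Harris} T. E. Harris, Proc. Cambridge Philos. Soc. \textbf{56}, 13
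(1960).
\bibitem{BN} S. G. Bobkov and F. L. Nazarov, \emph{On convex bodies and
log-concave probability measures with unconditional basis}, Lecture Notes in
Math. \textbf{1807}, 53 (2003).
\bibitem{JKV} A. Johansson, J. Kahn, and V. Vu, Random Struct. Algorithms
\textbf{33}, 1 (2008).
\end{thebibliography}

\end{document}
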